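Claude

*Autonomous unpublished manuscript*

Research Article

# A Short Convergence Proof for a Smoothing Neural Network for Sparse Reconstruction

We give a short proof of the convergence theorem of Li, Liu, and Zhu for their smoothing projection network, which minimizes $\|Ax-b\|^2+\lambda\|Dx\|_1$ over a closed convex set. The proof rests on one Lyapunov estimate and uses no generalized gradients. From every feasible initial point, the network has a unique global solution whose velocity tends to zero. If the problem has an optimal solution, the trajectory is bounded and converges to one, and both the objective error and the speed are $O(1/t)$. Two examples show that the published statement needs correction: the existence of an optimal solution must be assumed, and the claim that the speed is nonincreasing is false. In place of that claim, we show that the squared speed has an explicit nonincreasing majorant that tends to zero.

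## 1. Introduction

Sparse reconstruction seeks a signal $x\in\mathbb R^n$ from noisy data $b=Ax+\eta$, given that some linear image $Dx$ has few nonzero entries. A common convex model is

$$\min\ f(x):=\|Ax-b\|^2+\lambda\|Dx\|_1\qquad\text{s.t. } x\in\Omega, \tag{1}$$

where $\lambda>0$, $D\in\mathbb R^{m\times n}$, and $\Omega\subseteq\mathbb R^n$ is nonempty, closed, and convex.

In [1], Li, Liu, and Zhu solve (1) by a projection network, given in (6) below, whose smoothing parameter is $e^{-t}$. Their main result, Theorem 7, together with their Theorem 6, makes four assertions for every initial point in $\Omega$:

- (a) the network has a unique global solution $x(t)$;
- (b) $\|\dot x(t)\|\to0$;
- (c) $x(t)$ is bounded and converges to the optimal solution set of (1);
- (d) $\|\dot x(t)\|$ is nonincreasing.

This statement cannot be proved exactly as printed. Assertion (d) is false even in dimension one, and (c) fails when (1) has no optimal solution. We prove (a) and (b) with no added hypothesis, and we prove (c), with convergence to a single point, whenever an optimal solution exists. We also prove a corrected form of (d).

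Several related networks have been analyzed. In [2, 3], Antipin and Bolte proved convergence of the same dynamics for a fixed smooth convex objective that attains its minimum, and in [4], May allowed a variable step size. In [5, 6], Bian and Chen used smoothing networks to find stationary points of nonconvex problems, assuming bounded level sets or a bounded feasible set. In [7], Li and Bian proved $\dot x\to0$ for a projection network whose smoothing parameter stays away from zero, which makes $\dot x$ globally Lipschitz. That argument does not carry over to (6), where the Lipschitz constant of the smoothed gradient grows like $e^t$.

The only earlier argument for the theorem that we know is the one in [1]. It combines energy descent, continuation of local solutions, a contraction estimate for two trajectories, a time shift, and a passage to the limit in Clarke's generalized gradient. Several of these steps have gaps (Remark 5). We instead add three elementary differential inequalities along one trajectory and read off the conclusions.

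The ingredients have earlier sources. The function $E$ below is the Lyapunov function of the continuous gradient projection method [2–4]. The function $G$ is Fukushima's regularized gap function [8], and gap functions were related to Lyapunov functions of projection dynamics in [9]. The weights $1,t,t^2/2$ come from the classical regularization estimates for convex gradient flows; see [10, Chapter 4]. Absorbing an integrable smoothing error is also standard; see, for example, [11]. What we add is the combination of these tools and the observation that the smoothing in (6) can raise $G$ at a rate of at most $\lambda m e^{-t}/4$, despite the growing Lipschitz constant.

*Notation.* We write $\|\cdot\|$ for the Euclidean norm and $d_1^T,\dots,d_m^T$ for the rows of $D$. We put $c=\lambda m/2$ and $f^*=\inf_\Omega f$. The optimal solution set of (1), possibly empty, is $S$.

## 2. Preliminary Results

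We use two textbook facts from analysis. First, suppose that a continuous vector field on $[0,\infty)\times\mathbb R^n$ is globally Lipschitz in $x$, uniformly on bounded time intervals. Then each initial value problem has a unique $C^1$ solution on $[0,\infty)$ (the Picard–Lindelöf theorem). Second, a locally Lipschitz function of one variable is differentiable almost everywhere and is the integral of its derivative.

We also use the standard properties of the nearest point map $P_\Omega$.

**Proposition 1.** *The map $P_\Omega$ is $1$-Lipschitz, and*

$$\langle w-P_\Omega(w),\,z-P_\Omega(w)\rangle\le0,\qquad\forall w\in\mathbb R^n,\ z\in\Omega. \tag{2}$$

*In particular, $\Omega$ is the intersection of the closed half-spaces containing it.*

The smoothing of the absolute value used in [1], and the resulting objective, are

$$\varphi(y,\mu)=\begin{cases}|y|,&|y|\ge\mu,\\[2pt] \dfrac{y^2}{2\mu}+\dfrac\mu2,&|y|<\mu,\end{cases}\qquad f_t(x)=\|Ax-b\|^2+\lambda\sum_{i=1}^m\varphi(d_i^Tx,e^{-t}). \tag{3}$$

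Let $\sigma(s)=\max\{-1,\min\{s,1\}\}$.

**Proposition 2.** *The function $f_t(x)$ is $C^1$ in $(t,x)$ and convex in $x$, and*

$$0\le f\le f_t\le f+ce^{-t},\qquad \partial_tf_t\le0, \tag{4}$$

$$\nabla f_t(x)=2A^T(Ax-b)+\lambda\sum_{i=1}^m\sigma(e^td_i^Tx)\,d_i. \tag{5}$$

*Proof.* For $\mu>0$, we have $\partial_y\varphi=\sigma(y/\mu)$ and $\partial_\mu\varphi=\frac12(1-\sigma(y/\mu)^2)$. Both are continuous, the first is nondecreasing in $y$, and the second is nonnegative. Finally, $\varphi-|y|=(\mu-|y|)^2/(2\mu)\in[0,\mu/2]$ when $|y|<\mu$. $\square$

## 3. Theoretical Results

The network of [1, equation (14)] is

$$\dot x(t)=-x(t)+P_\Omega\big[x(t)-\nabla f_t(x(t))\big],\qquad x(0)=x_0. \tag{6}$$

**Theorem 3.** *For every $x_0\in\Omega$, network (6) has a unique solution on $[0,\infty)$, and this solution stays in $\Omega$. For all $z\in\Omega$ and $t\ge0$,*

$$\frac12\|x(t)-z\|^2+(1+t)\big(f(x(t))-f(z)\big)+\frac{t^2}{4}\|\dot x(t)\|^2\le C_z, \tag{7}$$

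*where $C_z=\frac12\|x_0-z\|^2+f(x_0)-f(z)+\frac52c$.*

*Proof.* By (5) and Proposition 1, the Picard–Lindelöf theorem gives a unique global solution. If a half-space $\{w:\langle a,w\rangle\le\beta\}$ contains $\Omega$, then it contains $x+\dot x$. Hence $e^t(\langle a,x(t)\rangle-\beta)$ is nonincreasing and remains nonpositive. It follows that $x(t)\in\Omega$.

Fix $z\in\Omega$, write $g(t)=\nabla f_t(x(t))$, and define

$$F=f_t(x),\qquad E=\tfrac12\|x-z\|^2+F-f(z),\qquad G=-\langle g,\dot x\rangle-\tfrac12\|\dot x\|^2.$$

Since $x+\dot x=P_\Omega(x-g)$, inequality (2) gives

$$\langle g+\dot x,\ x+\dot x-u\rangle\le0,\qquad\forall u\in\Omega. \tag{8}$$

*The derivative of $F$.* Taking $u=x$ in (8) gives $\langle g+\dot x,\dot x\rangle\le0$, while (4) gives $\dot F\le\langle g,\dot x\rangle$. Therefore

$$\tfrac12\|\dot x\|^2\le G\le-\dot F. \tag{9}$$

*The derivative of $E$.* By (8) with $u=z$, the convexity of $f_t$, and (4),

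$$\dot E\le\langle x-z+g,\dot x\rangle\le\langle g,z-x\rangle\le f(z)-F+ce^{-t}. \tag{10}$$

*The derivative of $G$.* The functions $p_i(t)=\sigma(e^td_i^Tx(t))$ are locally Lipschitz, and hence so are $g$, $\dot x$, and $G$. Fix $t>0$ at which all of them are differentiable. If $|p_i(t)|=1$, then $p_i$ has an extremum at $t$, so $\dot p_i(t)=0$. Otherwise $d_i^Tx(s)=e^{-s}p_i(s)$ for $s$ near $t$, so

$$\dot p_i\,d_i^T\dot x=e^{-t}\dot p_i(\dot p_i-p_i)\ge-\tfrac14e^{-t}p_i^2\ge-\tfrac14e^{-t}.$$

Thus (5) yields $\langle\dot g,\dot x\rangle=2\|A\dot x\|^2+\lambda\sum_i\dot p_i\,d_i^T\dot x\ge-\frac c2e^{-t}$.

Next, at every time,

$$G=\max_{u\in\Omega}\Big\{\langle g,x-u\rangle-\tfrac12\|x-u\|^2\Big\},$$

because the expression in braces equals $\frac12\|g\|^2-\frac12\|x-g-u\|^2$ and is largest at $u=x+\dot x$. Freeze $u=x(t)+\dot x(t)$. As a function of time, the expression in braces then lies below $G$ and equals $G$ at $t$, so the two have the same derivative at $t$. Hence, almost everywhere,

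$$\dot G=-\langle\dot g,\dot x\rangle+\langle g+\dot x,\dot x\rangle\le\tfrac c2e^{-t}. \tag{11}$$

*The sum.* Let $W=E+t(F-f(z))+\frac{t^2}2G$. By (9)–(11), almost everywhere,

$$\dot W=\big(\dot E+F-f(z)\big)+t\big(\dot F+G\big)+\frac{t^2}2\dot G\le c\Big(1+\frac{t^2}4\Big)e^{-t}.$$

Integration and (4) give $W(t)\le W(0)+\frac32c\le C_z$. Since $F\ge f(x)$ and $G\ge\frac12\|\dot x\|^2$, this proves (7). $\square$

**Theorem 4.** *For every $x_0\in\Omega$, the solution of (6) has the following properties.*

- *(i) The function $M=2G+ce^{-t}$ is nonincreasing, tends to zero, and satisfies $\|\dot x\|^2\le M$. In particular, $\|\dot x(t)\|\to0$.*
- *(ii) If $S\ne\emptyset$, then $x(t)$ is bounded and converges to a point of $S$. Moreover, $f(x(t))-f^*=O(1/t)$ and $\|\dot x(t)\|=O(1/t)$.*
- *(iii) If $S=\emptyset$, then $f(x(t))\to f^*$ and $\|x(t)\|\to\infty$.*

*Proof.* (i) By (11), $M$ is nonincreasing. By (9) and $F\ge0$, we have $M\ge\|\dot x\|^2$ and $\int_0^\infty M\,dt\le2F(0)+c$. Hence $M\to0$.

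(ii) For $z\in S$, all three terms on the left of (7) are nonnegative, so each is at most $C_z$. This gives boundedness and both rates. Every cluster point of $x(t)$ is therefore optimal, which already proves assertion (c).

Now let $z$ be such a cluster point. Since $F\ge f(z)$, inequality (10) shows that $E+ce^{-t}$ is nonincreasing. By (4), it tends to zero along any sequence $t_k\to\infty$ with $x(t_k)\to z$. Hence $\frac12\|x(t)-z\|^2\le E(t)\to0$.

(iii) Dividing (7) by $1+t$ gives $\limsup_{t\to\infty} f(x(t))\le f(z)$ for every $z\in\Omega$, so $f(x(t))\to f^*$. A cluster point of $x(t)$ would belong to $S$, so there is none. $\square$

When $\Omega=\mathbb R^n$, we have $g=-\dot x$ and $M=\|\dot x\|^2+ce^{-t}$. In that case, (i) recovers assertion (d) up to an exponentially small correction.

**Remark 5.** The proof above bypasses four steps of [1] that are not justified there.

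- Boundedness is deduced from [1, (21)], which requires a bounded level set.
- The orthogonality relation [1, (24)] is a property of affine sets, not of general convex sets.
- Inequality [1, (30)] treats $x(t+h)$ as a solution, although the network is not autonomous.
- The limit [1, (33)] is inferred from the convergence of a monotone function, which does not force its derivative to tend to zero.

## 4. Counterexamples

The following examples show that both changes to the published statement are necessary.

*Example 1 (the speed need not be nonincreasing).* Let $n=m=1$, $A=D=\lambda=1$, $b=3/4$, and $x_0=1/2$. Let $\Omega$ be either $[0,1]$ or $\mathbb R$. By (5), the right-hand side of (6) at the point $1/2$ equals

$$\tfrac12-\min\{e^t/2,\,1\}.$$

This is zero at $t=0$, so $\dot x(0)=0$. If $|\dot x|$ were nonincreasing, we would have $x(t)\equiv1/2$. But the displayed value is negative for every $t>0$, so this constant function is not a solution. Thus (d) is false.

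*Example 2 (an optimal solution must be assumed to exist).* Let $A=D=(1,\ 0)$ and $b=0$, and take the closed convex set

$$\Omega=\{x\in\mathbb R^2:x_1>0,\ x_1x_2\ge1\}.$$

On $\Omega$, the objective $f(x)=x_1^2+\lambda x_1$ has infimum $0$, which is not attained. By Theorem 4(iii), every trajectory starting in $\Omega$ is unbounded, so (c) fails.

## 5. Conclusion

The convergence theory of network (6) follows from the three inequalities (9)–(11) and their weighted sum (7). For every feasible initial point, the solution is global and unique, and its velocity tends to zero. It is bounded and converges to an optimal solution exactly when one exists, with no assumption on level sets. The speed need not be monotone, but its square is dominated by a nonincreasing function that tends to zero.
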